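# How Often an Added Action Can Help in Human-in-the-Loop Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Details of the Selection Problem

**Question** Expected Local Improvement (ELI) (Mandel et al. 2017) decides at which state an expert should add the next action. It scores a state by $\frac{1}{|\mathcal A_s|+2}(V_{max}-\hat V)$. The first factor stands for the chance that a new action beats the existing ones, and its decay drives the proof that ELI starves no state. At an isolated state it has the right order: about $\ln n$ of $n$ independent suggestions are improvements. In an MDP, however, adding an action at one state changes which actions are good at others. Can a selection rule exploit this to make the expert useful more often?

We show that it can, and determine by how much. With five outcomes per state, the number used for Riverswim and Marblemaze, the largest possible count of useful actions per state rises from $\ln n$ to $(1+o(1))\ln^2 n$. With many outcomes, almost every suggestion can be useful.

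**Model** There are $S$ states, each with $O\ge3$ outcomes. Outcome $o$ at state $s$ gives reward $R(s,o)$ and leads to a state $T(s,o)$ or ends the episode. An action is a distribution over outcomes. The discount $\gamma\in(0,1]$ is fixed, and the MDP must be acyclic if $\gamma=1$.[1] Every state starts with one action. A *query* at $s$ adds an independent draw from the expert's distribution $\mu_s$.

Let $V_{\mathbf n}$ and $Q_{\mathbf n}$ be the optimal values when each state $s$ has received its first $n_s$ answers. A query at $s$ is *useful* if it strictly raises the optimal value of $s$. This happens with probability
$$U_s(\mathbf n)=\mu_s\{a: Q_{\mathbf n}(s,a)>V_{\mathbf n}(s)\}.$$
Any other query leaves all values unchanged.

A *rule* chooses where to query next, knowing the model and the earlier answers. Let $F(S,O,n)$ be the supremum of the expected number of useful queries divided by $S$, over all MDPs, experts, and rules that make at most $nS$ queries. Rules that ignore the answers achieve at best the harmonic number $H_n$ (see the next section). Throughout, $k=\lfloor (O-1)/2\rfloor$, and $\lesssim$ and $\Theta$ hide absolute constants.

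**Theorem 1. (Squared logarithm)** *There is an absolute constant $C_0$ such that the following holds whenever $S\ge(O\ln(n+2))^{C_0}$. We have $F(S,O,n)=\Theta(n)$ for $n\le2k$ and $F(S,O,n)=\Theta(k\ln^2(n/k))$ for $n\ge2k$. Moreover, uniformly in $O$ and $S$,*
$$F(S,O,n)=(1+o(1))\,\frac k2\,\ln^2\frac nk\qquad\text{as } n/k\to\infty .$$
*The upper bounds hold for every $S$.*

**Theorem 2. (No decay)** *For every $\epsilon\in(0,1)$ there is a $C_\epsilon$ such that $F(S,O,n)\ge(1-\epsilon)n$ whenever $O\ge 2n/\epsilon$ and $S\ge(2n)^{C_\epsilon}$.*

So ELI's factor can be far too small at nearly every state that a rule queries. Averaged over all states at any one moment, it remains nearly valid as an upper bound.

**Theorem 3. (Typical states)** *Let $\lambda(x)=\ln(2\log_2(x+1)+5)$. With probability at least $1-\delta$, simultaneously for all $\mathbf n$,*
$$\sum_s n_sU_s(\mathbf n)\le 8\sum_s\lambda(n_s)+4\ln(1/\delta).$$
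*Also, $F(S,O,n)\le1+H_n(8S\lambda(n)+4)$ for every $O$.*

By the last bound, Theorem 2 requires $S\ge n^{1-o(1)}$, and Theorem 1 with fixed $O$ requires $S\ge(\ln n)^{1-o(1)}$. These size conditions are therefore necessary apart from their exponents, which we do not determine.

The theorems count improvements and say nothing about their size. The extremal rules are built for the purpose, and we leave open how far ELI itself can exceed $H_n$.

[1] Mandel et al. use a finite horizon. Our lower bounds use acyclic MDPs with paths of length $\lesssim\ln S$, so they apply in that setting. The upper bound of Theorem 1 also holds there, with the same proof, for improvements at any one fixed timestep.

## Details of Earlier Bounds and Techniques

**Backwards Analysis** Suppose the order of queries is fixed in advance. The first $i$ answers at $s$ are exchangeable. At most one of them lowers the value when removed, because some optimal policy uses a single action at $s$. So the $i$th query at $s$ is useful with probability at most $1/i$, and by concavity the expected total is at most $SH_n$. Isolated states with continuously distributed action values attain this.

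This argument is backwards analysis (Seidel 1993). Scenario optimization has refinements for several sources of samples (Schildbach, Fagiano, and Morari 2013) and exact laws for general decision rules (Calafiore 2026). These results fix the sample sizes beforehand.

**Epsilon-Nets** The useful actions at a state form a halfspace that contains no earlier answer. Uniform convergence (Blumer et al. 1989) therefore gives $U_s\lesssim O\ln n_s/n_s$ with high probability, even if an adversary rewrites the outcome values before each query.

Lemma 1 is a bound of this kind, and we claim no novelty for it. It combines the double sampling of Komlós, Pach, and Woeginger 1992, as used by Bárány et al. 2020, with the counting method of Clarkson and Shor 1989. Our main contribution is the converse: a rule that only chooses where to query can match this adversary, even though every state and query it uses is charged to its budget. We know of no earlier lower bound exceeding order $\ln n$.

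**Adaptive Sampling** Shin, Ramdas, and Rinaldo 2019 study the bias and risk of adaptively sampled bandit means, where an arm's quality does not depend on the other arms. Kaplan et al. 2021 separate adaptive from oblivious streams, but their adversary chooses the items. Our rule can neither choose nor reject an action.

**Regenerating Codes** These codes rebuild a storage node by reading a little from each other node (Dimakis et al. 2010). Lemma 2 borrows the scheme of Tian et al. 2015, which keeps one parity for each block of a design so that each helper supplies one symbol. It also uses the familiar representation of a rectifier network as a difference of two monotone ones (see Zhang, Naitzat, and Lim 2018).

## Proof of Lemma 1 and the Upper Bound

Actions lie in an affine space of dimension $d=O-1$, and $2k\le d\le3k$. For a given state, let $D_i$ be the supremum of the $\mu_s$-mass of open halfspaces containing none of its first $i$ answers. Then $U_s(\mathbf n)\le D_{n_s}$ for all $\mathbf n$. Put $\ell_i=\ln(i/k)$ and $\theta_i=\frac ki(\ell_i+8\ln\ell_i)$.

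**Lemma 1. (Empty halfspaces)** *There is an absolute constant $\ell_*$ such that $\Pr(D_i>\theta_i+u)\le e^{-iu/2}$ whenever $\ell_i\ge\ell_*$ and $u\ge0$.*

*Proof.* Take $m$ points in general position in $\mathbb R^d$. We first count their $j$-sets, the subsets of size $j$ cut off by a hyperplane. Move such a hyperplane, letting no point cross it, until it contains $d$ points. This shows that there are at most $2^dN$ $j$-sets, where $N$ counts oriented hyperplanes through $d$ points with at most $j$ points on the positive side.

Keep each point independently with probability $\rho=d/(j+d)$. Each of these hyperplanes becomes an outward facet of the hull of the kept points with probability at least $\rho^d(1-\rho)^j\ge(\rho/e)^d$. By the upper bound theorem (McMullen 1970), a $d$-polytope with at most $m$ vertices has at most $2\binom m{\lfloor d/2\rfloor}$ facets. Hence the number of $j$-sets is at most
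$$a=2\binom mk\bigl(2e(1+j/d)\bigr)^d.$$

Now write $\ell=\ell_i$ and $x=\theta_i+u=ky/i$. We may assume $x<1$. Let $t=\lceil\ell\rceil$, $m=ti$ and $j=\lfloor x(m-i)\rfloor$, and draw $m$ answers. If $D_i>x$, then with conditional probability at least $1/2$ a witnessing halfspace contains at least $j$ of the last $m-i$ answers. This is because a binomial median is at least the floor of the mean.

Fix the $m$ points and regard their order as uniformly random. A small perturbation puts them in general position and preserves every subset cut off by an open halfspace. Any such subset of size at least $j$ contains a $j$-set. A given $j$-set avoids the first $i$ positions with probability at most $(1-1/t)^j$. Thus $\Pr(D_i>x)\le2ae^{-j/t}$.

We have $\ln\binom mk\le k(1+\ell+\ln y)$, $1+j/d\le y^2$ and $j/t\ge ky(1-1/\ell)-1$. Therefore
$$\Pr(D_i>x)\le\exp\bigl(-k\,[\,y(1-1/\ell)-\ell-7\ln y-9\,]\bigr).$$
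For large $\ell$, the bracket is nonnegative at $y=\ell+8\ln\ell$ and has derivative at least $1/2$ from there on. □

*Proof of the upper bound in Theorem 1.* If $\ell_n<\ell_*$, the trivial bound $F\le n$ suffices, so assume $\ell_n\ge\ell_*$. Lemma 1 gives $\mathbb E(D_i-\theta_i-u)^+\le\frac2ie^{-iu/2}$.

Consider a query at a state that already has $i$ answers. Bound its chance of being useful by $D_i$ if $i<n$, and by $2\theta_n+(D_i-2\theta_n)^+$ otherwise. There are at most $nS$ queries, so
$$F\le 2n\theta_n+\sup_\mu\Bigl[\sum_{i<n}\mathbb ED_i+\sum_{i\ge n}\mathbb E(D_i-2\theta_n)^+\Bigr].$$
Since $\theta_i$ decreases, the last sum is at most $\sum_{i\ge n}\frac2ie^{-i\theta_n/2}\le4/(n\theta_n)\le4$.

In the first sum, use $\mathbb ED_i\le\theta_i+2/i$ when $\ell_i\ge\ell_*$, and $D_i\le1$ before that. Comparison with an integral gives $F\le\frac k2\ell_n^2+Ck\ell_n\ln\ell_n$ for an absolute $C$. □

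## Proof of Theorem 3

*Proof.* Give each answer an independent uniform label in $[0,1]$, and give initial actions the label 2. Say that an action $a$ at $s$ *beats* a deterministic policy $\pi$ if $(Q^\pi(s,a),\mathrm{label}(a))$ is lexicographically larger than $(V^\pi(s),\mathrm{label}(\pi_s))$.

By uniqueness of the solution to the Bellman optimality equation, almost surely exactly one available policy $\pi_{\mathbf n}$ is beaten by no available action, and this policy is optimal. Let $\bar U_s(\pi)$ be the chance that a fresh answer at $s$ beats $\pi$. Then $U_s(\mathbf n)\le\bar U_s(\pi_{\mathbf n})$.

Define a measure $\nu$ on policies as follows. At each state, take a unit mass on the initial action plus the law of a labelled answer. Form the product over states, and restrict it to policies that no initial action beats. Let $e_s(\pi)$ be 0 if $\pi_s$ is the initial action and 1 otherwise.

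Fix count vectors $\mathbf m\le\mathbf m'$, with $m'_s=0$ whenever $m_s=0$, and a function $\varphi\ge0$. Consider the policies that are available at $\mathbf m'$ and beaten by nothing available at $\mathbf m$. Summing over the indices of the answers they use, the expected sum of $\varphi$ over these policies is at most
$$\int\varphi(\pi)\prod_s(m'_s)^{e_s}(1-\bar U_s)^{m_s-e_s}\,d\nu.\tag{1}$$
Here a factor with $m_s'=0$ and $e_s=1$ is zero. When $\mathbf m'=\mathbf m$ the bound is an equality, so (1) then equals 1 for $\varphi=1$.

Let the box $\mathcal B_{\mathbf j}$ consist of all $\mathbf n$ with $\lceil\log_2(n_s+1)\rceil=j_s$ for each $s$. If $j_s\ge2$, put $u_s=2^{j_s-2}$, $m_s=2u_s$ and $m'_s=4u_s$. Otherwise put $u_s=m_s=m'_s=j_s$. Then $\mathbf m\le\mathbf n\le\mathbf m'$ throughout the box, so each $\pi_{\mathbf n}$ is among the policies counted in (1).

Take $\varphi=\exp(\frac14\sum_sm'_s\bar U_s)$. Since $(1-x)e^x\le1$ and $e^{1/4}\le4$, the full factor for state $s$ is at most $4u_s^{e_s}(1-\bar U_s)^{u_s-e_s}$. The equality case of (1) at $\mathbf u$ now shows that
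$$Z_{\mathbf j}=\max_{\mathbf n\in\mathcal B_{\mathbf j}}\exp\Bigl(\frac14\sum_sn_sU_s(\mathbf n)\Bigr)\quad\text{satisfies}\quad\mathbb EZ_{\mathbf j}\le4^S.$$
Hence $Z=\sum_{\mathbf j}Z_{\mathbf j}/\prod_s4(j_s+1)(j_s+2)$ has mean at most 1. Since $4(j+1)(j+2)\le(2j+3)^2$, every $\mathbf n$ satisfies
$$\sum_sn_sU_s(\mathbf n)\le8\sum_s\lambda(n_s)+4\ln Z.$$
Markov's inequality gives the first claim.

While $\sum_sn_s\le nS$, concavity of $\lambda$ gives $n_sU_s\le K:=8S\lambda(n)+4\ln^+Z$. The probabilities of usefulness along a run thus sum to at most $S+KSH_n$. Finally, $\mathbb E\ln^+Z\le1$. □

## Proof of Lemma 2

The lower bounds come from simulating a player who can set outcome values directly.

A *game* has $j$ states called *workers*. Each has $m\le O$ outcomes, an initial action and an expert. The outcome values $w\in\mathbb R^m$ of each worker are a fixed affine function of a common $b$-bit *word*, which starts at zero.

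Play lasts at most $r$ phases. In each phase the player sets the word and then queries workers, basing all choices on earlier answers. A query *scores* if its answer $a$ has a larger value $a\cdot w$ than every earlier action of that worker. The player always makes at most $q$ queries and at most $f\ge1$ bit flips in total.

**Lemma 2. (Simulation)** *There is an absolute constant $C$ with the following property. Consider a game and an integer $B\ge\max(2,j,m,b,r)$, and let $\sigma=\mathbb E\min(\text{number of scoring queries},B)$. If an integer $W\ge B^C$ satisfies*
$$(j+1/B)W\le S\qquad\text{and}\qquad(q+8f+1/B)W\le nS,$$
*then $F(S,O,n)\ge\frac WS(\sigma-1/B)$. The MDP used is acyclic, with paths of length $\lesssim\ln B$.*

A rule can write a bit by querying a fresh state, but spending a state on each bit gains nothing per state. We will instead store a rewritable bit as the parity of the number of distinct actions at a state. A state's value reveals only its best action, so this parity cannot be read directly. We recover it by reading one bit from each of many other states.

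*Proof.* We build an MDP in which a rule plays $W$ independent copies of the game, using at most $W/B$ states besides the workers.[2]

**Signals** Call a function of the current action sets *represented* if it equals $\kappa V(s)$ for a fixed state $s$ and a constant $\kappa>0$. Nonnegative constants are represented by terminating states with reward 1 or 0. All other rewards will be zero.

Suppose $g_1=\kappa_1V(s_1)$, $g_2=\kappa_2V(s_2)$ and $c_1,c_2\ge0$. Then one new state represents $c_1g_1+c_2g_2$, with any sufficiently large $\kappa$. Its action moves to $s_i$ with probability $c_i\kappa_i/(\gamma\kappa)$ and otherwise terminates. This state is never queried.

A *signal* is a difference of two represented functions. Using a balanced tree, any real affine combination of $t$ signals is a signal, at a cost of $\lesssim t$ states.

Given signals $w_o=g_o^+-g_o^-$ for $o=1,\dots,m$, let $g=\sum_og_o^-$. The functions $w_o+g$ can all be represented with a common $\kappa$, using $\lesssim m^2$ states. A state is *driven by* $w$ if its outcome $o$ leads to the state representing $w_o+g$. Such a state has
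$$Q(s,a)=(\gamma/\kappa)(a\cdot w+g).$$
So it ranks actions by $a\cdot w$, and its *output* $\max_aa\cdot w=(\kappa/\gamma)V(s)-g$ is again a signal. Any number of states can share the same driver.

**Switches and Cells** A *switch* with input $y$ is a state driven by $(0,y)$. Its initial action selects the first outcome, and its expert always supplies the action selecting the second. It outputs 0 until it is queried, and $\max(0,y)$ afterwards.

A switch queried at the outset is a rectifier. For bits we have $x\oplus y=x+y-2\max(0,x+y-1)$. So the parity of $t$ binary signals is a signal costing $\lesssim t$ states.

A *cell* has three outcomes and possible actions $a_x=((1-u)^2,\,2u(1-u),\,u^2)$, where $u=x/M$ and $x=0,\dots,M$. It starts with $a_0$, and its expert returns $a_x$ for a uniform *token* $x\in\{1,\dots,M\}$.

Every quadratic in $x$ equals $a_x\cdot w$ for some $w$. With the quadratic $1-(x-x_0)^2$, the rectified output is 1 if the cell holds token $x_0$ and 0 otherwise. We call this *testing* the cell for $x_0$. With $w=0$ the output is 0.

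**Layout** The run has $J$ epochs of $r$ rounds each, where $J\ge B$ is chosen below. Let $\tau=Jr$ and $M=2\tau$, and take a prime $p$ with $\tau M\le p\le2\tau M$.

A *plane* has one cell for each point of $\mathbb F_p^2$. It also has one *check* switch for each round and each line with slope in $\{1,\dots,M\}$. There are $\tau Mp\le p^2$ checks in a plane.

A *bank* has $b$ planes and serves $Jp^2$ copies of the game, one for each epoch and point $z$. The word stored at $z$ has one bit per plane, namely the parity of the number of distinct tokens in that plane's cell $z$. We use $\lceil W/(Jp^2)\rceil$ banks and leave surplus places empty.

All banks share a *clock* of $\tau p^2$ switches with input 1. These are indexed by *ticks* $(t,z)$, where $t$ is a round, and are queried in a fixed order with $t$ nondecreasing. Any function of the latest tick is an affine combination of their outputs, and hence a signal.

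We use such signals as inputs to the checks and cells. At tick $(t,z)$, in every plane:

- The checks of round $t$ whose lines pass through $z$ have input 1. All other checks have input 0.
- A cell $z'\ne z$ is tested for token $x$ if the line through $z$ and $z'$ has slope $x\in\{1,\dots,M\}$. All other cells, including $z$, are driven by 0.

Two points determine one line, so each cell is tested for at most one token. The *reading* of a plane is the parity of all its check outputs and rectified cell outputs. The workers of a bank are driven by the game's affine maps applied to the bank's $b$ readings. No outcome leads to a worker.

**Rule** The rule first queries all rectifiers. Round $t$ then has three steps.

1. For each copy in the current epoch, find the word that its player wants for the next phase. Wherever a stored bit differs, query that cell until a new token appears.
2. In each plane, for each line of slope $x\in\{1,\dots,M\}$, query the line's round-$t$ check if an odd number of its cells hold token $x$.
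3. For each $z$ in turn, advance the clock to $(t,z)$. Then play one phase of the current copy at $z$ in every bank.

Let $Y_{z,x}$ indicate that cell $z$ holds token $x$. At tick $(t,z)$, consider the line of slope $x$ through $z$. Its check and its other cells together contribute $Y_{z,x}$ modulo 2. The plane therefore reads $\sum_xY_{z,x}\bmod2$, which is the stored bit.

So each copy is played under the word its player chose, and every scoring query is useful in the MDP.

**Cost** For an absolute $C_1$, each bank needs at most $C_1Bp^2$ states besides its workers. This covers $\lesssim bp^2$ states for the planes and $\lesssim j(mb+m^2)$ for the drivers. The clock and the at most $4p^2$ input signals are shared by all planes, and need at most $C_1\tau p^4$ states. The total is at most
$$C_1BW/J+C_1Bp^2+C_1\tau p^4.$$
Take $J=\lceil2C_1\rceil B^2$. The first term is at most $W/(2B)$. Since $\tau\lesssim B^3$ and $p\lesssim B^6$, the others are $\lesssim B^{27}$. For large $C$ the total is at most $W/B$. Every path crosses a bounded number of balanced trees, so it has length $\lesssim\ln B$.

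Each switch is queried at most once. At most $2fW$ stored bits are flipped, counting those needed to clear a finished copy's word. A cell gains at most one token per round and $M=2\tau$, so each cell query finds a new token with conditional probability at least $1/2$. By Hoeffding's inequality, more than $8fW$ cell queries are needed with probability at most $e^{-W}$.

Stop the rule if its budget runs out. The expected number of useful queries is then at least $W(\sigma-Be^{-W})\ge W(\sigma-1/B)$. □

[2] Isolated states bring the total up to $S$. Copies of existing outcomes, given probability zero, bring each state up to $O$ outcomes.

## Extremal Domains

**The Gap Task** proves the lower bound of Theorem 1. It has one worker with outcomes $0,1,\dots,2k$, whose initial action selects outcome 0. The expert draws a uniform *block* $i\in\{1,\dots,k\}$ and a uniform *point* $y\in[1,2]$. The resulting action puts mass $1/(2y)$ on outcome $2i-1$, mass $1/(2y^2)$ on outcome $2i$, and the rest on outcome 0.

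Given intervals $(\alpha_i,\beta_i)$, set $w_0=0$, $w_{2i-1}=2(\alpha_i+\beta_i)$ and $w_{2i}=-2\alpha_i\beta_i$. The action $(i,y)$ then has value
$$1-(y-\alpha_i)(y-\beta_i)/y^2,$$
which exceeds 1 exactly when $y\in(\alpha_i,\beta_i)$.

In each block the player keeps a longest open interval that contains no earlier point of the block and has endpoints in $[1,2]\cap G^{-1}\mathbb Z$. An answer inside its block's interval is a *hit*, and every hit scores. A hit ends the phase, and only that block's interval is replaced. The game stops after $q$ queries or $r$ hits.

The word holds the integers $G(\alpha_i+\beta_i)$ and $G^2\alpha_i\beta_i$ in binary, with some bits complemented so that it starts at zero. Thus $w$ is affine in the word, $b\lesssim k\ln(2G)$, and $f\lesssim r\ln(2G)$.

*Proof of the lower bound in Theorem 1.* Let $h\ge1$ be the expected number of hits in $q$ queries when there is no grid and no limit on hits. The longest of the $l$ gaps cut by $l-1$ uniform points has mean $H_l/l$. Hence
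$$h=k\,\mathbb E\psi(Z_q),\qquad\psi(z)=\sum_{l=1}^zH_l/l,\qquad Z_t\sim\mathrm{Bin}(t,1/k).$$
Put $L=\ln(1+q/k)$. Jensen's inequality gives
$$\mathbb EH_{Z_q}=\sum_{t<q}\frac1k\,\mathbb E\frac1{Z_t+1}\ge\sum_{t<q}\frac1{k+t}\ge L.$$
The function $\psi$ is concave and satisfies $\max(H_z,H_z^2/2)\le\psi(z)\le H_z^2$. Applying Jensen's inequality again,
$$k\max(L,L^2/2)\le h\lesssim kL(1+L).\tag{2}$$

Let $X$ count the hits in $q$ queries with the grid but with no limit on hits. The grid shortens each longest gap by at most $2/G$, so $h-2q/G\le\mathbb EX\le h$.

After any history, the expected number of further hits is at most $h$, because later intervals must avoid the later points. So $\mathbb EX^2\le h(1+2h)$.

Choose
$$\eta=\frac1{10(1+L)},\qquad G=\Bigl\lceil\frac{2q}{\eta h}\Bigr\rceil,\qquad r=\Bigl\lceil\frac{1+2h}{4\eta}\Bigr\rceil .$$
Since $\min(X,r)\ge X-X^2/(4r)$, we get $\mathbb E\min(X,r)\ge(1-2\eta)h$.

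By (2), $h\ge kL\ge kq/(k+q)$, and so $\ln(2G)\lesssim1+L$. It follows that
$$f\lesssim kL(1+L)^3\lesssim k(e^L-1)=q.$$
Write this as $f\le C_2q$.

If $n<1+8C_2$, the bound $F\ge H_n\ge1$ suffices. Otherwise take $q=\lfloor n/(1+8C_2)\rfloor$, so that $q+8f\le n$. Apply Lemma 2 with
$$B=\max(2k+1,b,r,\lceil1/\eta\rceil)\lesssim k(1+L)^3,\qquad W=\lfloor S/(1+1/B)\rfloor.$$
Both budget conditions hold, and $W\ge B^C$ when $C_0$ is large. We obtain
$$F\ge(1-5\eta)h\ge\Bigl(1-\frac1{2(1+L)}\Bigr)\,k\max(L,L^2/2).$$
Since $q=\Theta(n)$, we have $L=\Theta(\ln(1+n/k))$. Also, $L-\ln(n/k)$ stays bounded as $n/k\to\infty$. This gives all the lower bounds of Theorem 1. □

**The Coupon Task** proves Theorem 2. It has $j=\lceil22/\epsilon\rceil$ workers with $m=\lceil2n/\epsilon\rceil$ outcomes each. All actions are deterministic. The initial action selects outcome 1, and the expert's action selects a uniformly random outcome. The word has one bit for each tuple in $\{1,\dots,m\}^j$.

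In each of $n$ phases the player queries every worker once. At the start of the next phase, the player sets the bit of the tuple just returned, so a single flip records $j$ answers. For worker $i$, outcome $x$ has value
$$w_x=-\mathbf 1[x=1]-\#\{\text{set bits whose tuple has }x\text{ in position }i\}.$$

*Proof of Theorem 2.* When a worker is queried, the outcomes it can already select have negative value, and all others have value zero. So each query scores with probability at least $1-n/m\ge1-\epsilon/2$.

Apply Lemma 2 with $q=jn$, $r=f=n$, $B=m^j\ge jn$ and $W=\lfloor S/(j+9)\rfloor$. Both budget conditions hold. For large $C_\epsilon$ we also have $W\ge B^C$ and $W/S\ge1/(j+10)$. Hence
$$F\ge\frac{jn(1-\epsilon/2)-1}{j+10}\ge(1-\epsilon)n,$$
where the last step uses $j\epsilon/2\ge11$. □

In this task a useful answer raises the worker's value all the way to $V_{max}$, the value of its best outcome. The true expected local improvement at every worker query is therefore at least $(1-\epsilon/2)(V_{max}-V)$. Even with exact values, ELI's score understates it by a factor of nearly $|\mathcal A_s|+2$.
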